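# EXACT SOLUTION OF UNILATERALLY CONSTRAINED QUADRATIC PROBLEMS WITH AN M-MATRIX PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of a strictly convex quadratic function of $n$ non-negative variables is considered. If the Hessian $S$ is an M-matrix, the minimizer can be computed with a number of operations which is polynomial in $n$ alone. This fact is extended to Hessians which merely have an M-matrix as a preconditioner. Let a symmetric positive definite M-matrix or H-matrix $M$ be given such that all but $r$ eigenvalues of $M^{-1}S$ lie within a factor $\kappa$ of each other. The remaining ones may be arbitrarily large or small. Then a deterministic algorithm finds the exact minimizer with $(r+1)^{O(r)}(n+\log\kappa)^{O(1)}$ operations on real numbers, square roots included. The bound depends neither on the linear term nor on the conditioning of $M$. For $r=0$ the matrix $M$ need not be known. For $r=0$ and a known M-matrix, a preconditioned active set method terminates after $O(n^2\log(n\kappa))$ Newton steps. The hypothesis is verified for scalar obstacle problems, and for Signorini and symmetric crack problems with a flat contact boundary and finitely many materials.

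AMS Subject Classification: 90C20, 90C33, 90C60, 74M15.

## 1. Introduction

Discretized obstacle, contact and crack problems require the minimization of $\frac12u^\top Lu-g^\top u$ subject to $u_B\ge0$. Here $L$ is symmetric and positive definite, and $B$ is a set of $n\ge2$ indices with complement $D$. Eliminating $u_D$ and writing $x=u_B$ leads to

$$\text{minimize}\quad q(x)=\tfrac12x^\top Sx-f^\top x\quad\text{subject to } x\in\mathbb R^n,\ x\ge0, \tag{1}$$

with the Schur complement $S=L_{BB}-L_{BD}L_{DD}^{-1}L_{DB}$. We refer to (1) as $\mathrm{QP}(S,f)$. Its solution $x^*$ and multiplier $\mu^*$ are determined by

$$\mu^*=Sx^*-f,\qquad x^*\ge0,\quad\mu^*\ge0,\quad(x^*)^\top\mu^*=0. \tag{2}$$

If $S$ is an M-matrix, then $n$ linear systems suffice to solve (2), whatever the data [3], and the semismooth Newton method converges monotonically [11, 12]. In elasticity this sign structure is lost. Hintermüller, Kovtunenko and Kunisch [12] observed that the Schur complements of their Signorini and crack problems have the form $S=M+K$, with an M-matrix $M$ and a small remainder $K$. They obtained global convergence for sufficiently small $\|K\|_1$, with neither an explicit threshold nor a polynomial bound on the number of steps. For recent work on iteration counts see [22]. This raises the question of how far $S$ may depart from an M-matrix before exact solvability at a polynomial, data-independent cost is lost.

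We show that the remainder need not be small, and that the signs of the entries of $S$ do not matter. Our hypothesis is the one familiar from preconditioned conjugate gradients:

**(H)** *$M$ is a symmetric H-matrix with positive diagonal, $0\le r<n$, and $n-r$ of the eigenvalues of $M^{-1}S$ lie in an interval $[\alpha,\kappa\alpha]$.*

The first condition means that the matrix with diagonal entries $M_{ii}$ and off-diagonal entries $-|M_{ij}|$ is positive definite. It holds for every symmetric nonsingular M-matrix. Our main result, Theorem 4.4, computes $x^*$ from $S,f,M,r$ with

$$(r+1)^{O(r)}\,(n+\log\kappa)^{O(1)} \tag{3}$$

operations, where the implied constants are absolute. An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. In this model the algorithm is strongly polynomial as long as $\kappa\le2^{n^{O(1)}}$ and $r=O(\log n/\log\log n)$.

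Three groups of earlier results are closest to ours.

- Pivoting methods are strongly polynomial for H-matrices and some related classes [3, 20, 21]. H-matrices are the case $\kappa=1$, $r=0$ of (H).
- Following Tardos [24], Granot and Skorin-Kapov [10] obtained a bound which is polynomial in the encoding length of $S$ and independent of $f$. The choice $M=\mathrm{Id}$, $r=0$ in (3) gives an operation count of this kind.
- Megiddo and Tamir [15] treat a diagonal matrix plus a semidefinite matrix of fixed rank. Their tool, multidimensional search [5, 14, 19], gives bounds of the form $n^{O(r)}$ when it is applied to a pivoting method.

To our knowledge, (3) is new already for $r=0$ and $\kappa=1.01$. For an M-matrix plus a matrix of rank $r$, it removes $r$ from the exponent of $n$. Végh [26] and, recently, Cui, Li and Miao [7] gave strongly polynomial algorithms for separable quadratic objectives under network constraints and under constraint matrices with short entries, respectively. The latter result covers Hessians $C^\top WC$ with $W$ diagonal and $C$ having short entries. Such a factorization neither implies (H) nor follows from it.

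A small example shows what (H) allows. Put $a=t(x_1-x_2)$ and $b=t(x_3-x_4)$, and for $0<\varepsilon<1$ let

$$x^\top Mx=a^2+b^2+x_1^2+x_3^2,\qquad x^\top Sx=x^\top Mx+2\varepsilon(ax_3+bx_1).$$

Then (H) holds with $r=0$ and $\kappa=(1+\varepsilon)/(1-\varepsilon)$ for every $t$. For $A=\{1,2\}$ and $I=\{3,4\}$, the $(4,2)$ entry of $-S_{II}^{-1}S_{IA}$ equals $\varepsilon t$. So does the $(2,4)$ entry when $A$ and $I$ are exchanged. The product of these entries is invariant under diagonal scaling, and for an H-matrix it is at most one. Hence for large $t$ the matrix $S$ is not an H-matrix, and no scaling makes it well conditioned.

Our algorithm alternates between a barrier method and exact solves with a simpler Hessian, namely a weighted tree plus a matrix of rank $O(r)$. Each round strictly decreases a quantity which has at most $n^2$ positive values. The idea of jumping along the central path is due to Vavasis and Ye [25]. We also use spanning tree preconditioners, which go back to Vaidya (see [1, 2]), and deflation [18].

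Theorem 4.4 is a complexity result. We make no claim about bit complexity, practical speed, or the unmodified method of [12]. Since (H) is void for $r=n-1$, a bound polynomial in $r$ would cover the nearest point problem in a simplex, and hence linear programming [9].

Section 2 contains the reduction to trees, and Section 3 solves low-rank perturbations of tree problems. Section 4 presents the algorithm and proves (3). Section 5 treats a simpler Newton method for $r=0$, and Section 6 verifies (H) for the model problems of [12].

## 2. Reduction to trees

We write $\|x\|_X^2=x^\top Xx$, and $X\approx_\gamma Y$ if $\gamma^{-1}Y\preceq X\preceq\gamma Y$. Any two non-negative complementary pairs $(x,\mu)$ and $(x',\mu')$ satisfy

$$(x_i-x_i')(\mu_i-\mu_i')\le0\quad\text{for all } i. \tag{4}$$

A *tree matrix* $T$ is given by a tree $\mathcal T$ on $\{0,1,\dots,n\}$, weights $w_{ij}>0$ and numbers $s_i\ne0$ through

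$$x^\top Tx=\sum_{\{i,j\}\in\mathcal T}w_{ij}(s_ix_i-s_jx_j)^2,\qquad x_0=0,\quad s_0=1.$$

If all weights on the path from $i$ to $j$ are at least $\omega$, the Cauchy–Schwarz inequality gives

$$\omega(s_ix_i-s_jx_j)^2\le n\|x\|_T^2. \tag{5}$$

We use two properties of maximum weight spanning trees. A non-tree edge is lightest on the cycle which it closes. A tree edge is heaviest in the cut which its removal defines.

**Lemma 2.1.** *From $M$ one can compute, with $n^{O(1)}$ operations, a tree matrix $T\approx_{3n^6}M$. If $M$ is an M-matrix, all $s_i$ are positive.*

*Proof.* Let $\langle M\rangle$ have the diagonal of $M$ and off-diagonal entries $-|M_{ij}|$. Scaling the variables by the positive vector $\langle M\rangle^{-1}(1,\dots,1)^\top$ makes $M$ strictly diagonally dominant. Then

$$x^\top Mx=\sum_{0\le i<j\le n}w_{ij}(x_i\pm x_j)^2,\qquad w_{ij}\ge0,\quad w_{0j}>0.$$

Choose a maximum spanning tree, and change signs of variables so that all its edges carry the minus sign. Let $T_1$ be its matrix. By (5), $w_{ij}(x_i-x_j)^2\le n\|x\|_{T_1}^2$ for each of the at most $n^2$ edges.

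Obtain $M'$ by replacing each term $w_{ij}(x_i+x_j)^2$, $i\ge1$, by $4w_{ij}x_i^2$. Since $2x_i=(x_i+x_j)+(x_i-x_j)$ and $T_1\preceq M,M'$, we have $M'\approx_{3n^3}M$. All terms of $M'$ carry the minus sign. So a maximum spanning tree of $M'$ gives $T\preceq M'\preceq n^3T$, again by (5). For an M-matrix no signs are changed. □

A positive scaling of the variables affects neither the constraint nor (H). From now on we therefore assume $s_i=\pm1$.

**Lemma 2.2.** *Under* (H) *one can compute, with $n^{O(1)}$ operations, a tree matrix $T$, a number $\gamma\ge16^n$ and a symmetric splitting*

$$S=N+K,\qquad N\approx_\gamma T,\qquad\operatorname{rank}K\le r,\qquad\log\gamma=O(n+\log\kappa). \tag{6}$$

*Proof.* Take $T=R^\top R$ from Lemma 2.1. Elimination with diagonal pivoting gives $R^{-\top}SR^{-1}=C\Delta C^\top$. Here $\Delta$ is diagonal, and $C$ is a row permutation of a unit triangular matrix with entries in $[-1,1]$. Thus $\|C\|_2,\|C^{-1}\|_2\le2^n$. By the minimax principle, the ordered entries of $\Delta$ agree with the ordered eigenvalues of $M^{-1}S$ up to a factor $3n^64^n$.

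Find an interval $[\alpha_1,\kappa_1\alpha_1]$ with minimal $\kappa_1$ which contains $n-r$ entries of $\Delta$. Then $\kappa_1\le(3n^64^n)^2\kappa$. Let $\Delta'$ arise by replacing the other entries by $\alpha_1$. Put $N=R^\top C\Delta'C^\top R$ and $\gamma=16^n\kappa_1$, and replace $T$ by $\alpha_1T$. □

For a subspace $Z$ and a positive definite $X$, define $X_{/Z}$ by

$$x^\top X_{/Z}\,x=\min_{z\in Z}\|x-z\|_X^2.$$

Then $X-X_{/Z}$ is positive semidefinite and has rank $\dim Z$. The next lemma replaces $S$ by a low-rank perturbation of $T$ which is exact on $Z$.

**Lemma 2.3.** *Let $Z\supseteq N^{-1}\operatorname{range}K$, and put*

$$\tilde S=S-S_{/Z}+T_{/Z}. \tag{7}$$

*Then $\tilde S\approx_\gamma S$ and $\operatorname{rank}(\tilde S-T)\le2\dim Z$. The solution $\tilde x$ and the multiplier $\tilde\mu$ of $\mathrm{QP}(\tilde S,f)$ satisfy*

$$\rho:=\|S\tilde x-f-\tilde\mu\|_{S^{-1}}\le2\gamma^3\min_{z\in Z}\|x^*-z\|_N. \tag{8}$$

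*Proof.* If $y$ is $N$-orthogonal to $Z$, then $Ky=0$. So $y$ is also $S$-orthogonal to $Z$, and $\|y\|_S=\|y\|_N$. Hence $S_{/Z}=N_{/Z}\approx_\gamma T_{/Z}$, which gives $\tilde S\approx_\gamma S$. The rank bound follows from $\tilde S-T=(S-S_{/Z})-(T-T_{/Z})$.

Let $E=\tilde S-S$. From $\pm E\preceq\gamma S_{/Z}\preceq\gamma S$ we get $\|Ex\|_{S^{-1}}\le\gamma\|x\|_{S_{/Z}}$. The minimum in (8) is $\delta=\|x^*\|_{S_{/Z}}$. For $d=\tilde x-x^*$ we have $\tilde\mu-\mu^*=\tilde Sd+Ex^*$, so (4) yields

$$\gamma^{-1}\|d\|_S^2\le-d^\top Ex^*\le\gamma\delta\|d\|_S.$$

Therefore $\rho=\|E\tilde x\|_{S^{-1}}\le\gamma(\delta+\|d\|_S)\le2\gamma^3\delta$. □

## 3. Low-rank perturbations of tree matrices

We now solve problems such as $\mathrm{QP}(\tilde S,f)$ exactly. As in [5, 14, 19], we run an algorithm for $T$ with a load that depends on an unknown parameter $p\in\mathbb R^j$. A *query* returns the sign ($+$, $0$ or $-$) at $p$ of an affine function of our choice. The point is that the number of queries need only be polynomial in $j$ and $\log n$.

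The first lemma uses the approach to point location of [13]. It rests on the following form of the frame scaling theorem of Dadush and Ramachandran [8]. Given $m$ nonzero vectors $a_i$ spanning a space of dimension $d$, a deterministic algorithm with polynomially many operations finds one of two things:

- a subspace of dimension $d'<d$ containing more than $md'/d$ of the vectors;
- an isomorphism $\Lambda$ onto $\mathbb R^d$ such that the unit vectors $b_i=\Lambda a_i/|\Lambda a_i|$ satisfy $\sum_ib_ib_i^\top\succeq\frac m{2d}\mathrm{Id}$.

**Lemma 3.1.** *The signs at $p$ of $m$ given affine functions can be found with $(j+1)^{O(1)}\log(2m)$ queries and $(j+m)^{O(1)}$ operations.*

*Proof.* Write the functions as $a_i^\top(p,1)$, and discard those with $a_i=0$. Passing to subspaces as long as the first alternative occurs, we find $m'\ge m/(j+1)$ vectors for which the second one holds. Their signs are those of $b_i^\top h$, where $h\in\mathbb R^d$ is a known affine function of $p$.

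With $O(d)$ queries we find the signs of the coordinates of $h$ and a coordinate of largest modulus. If $h=0$, all $m'$ signs are zero. Otherwise, bisection with $O(d\log(2d))$ queries gives a vector $\hat h$ within distance $1/(8\sqrt d)$ of $\bar h=h/\|h\|_\infty$. It certifies the sign of $b_i^\top h$ whenever $|b_i^\top\hat h|>1/(8\sqrt d)$.

We have $\sum_i(b_i^\top\bar h)^2\ge m'|\bar h|^2/(2d)$, each term is at most $|\bar h|^2$, and $|\bar h|\ge1$. So at least $m'/(4d)$ indices satisfy $|b_i^\top\bar h|\ge1/(2\sqrt d)$, and these are certified. This settles a fraction $1/(4(j+1)^2)$ of the functions. Repeat with the rest. □

**Lemma 3.2.** *Let $T$ be a tree matrix, and let the load $b(p)$ be affine in $p$. The support of the solution of $\mathrm{QP}(T,b(p))$ can be found with $(n+j)^{O(1)}$ operations from $O(\log n)$ successive batches, each consisting of $n^{O(1)}$ queries.*

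*Proof.* For $C\subseteq\{1,\dots,n\}$ let $\partial C$ be the set of its neighbors in $\mathcal T$ outside $C$. Call $C$ a *piece* if $|\partial C|\le2$. The *local problem* on $C$ is to minimize the objective over $x_C\ge0$, with prescribed real values on $\partial C$. Here we also allow $x_0\ne0$. Let $\mathcal I(C)$ be the family of supports of the local solutions as the prescribed values vary.

(i) *The families are small.* Let $x,x'$ be local solutions, and put $d_i=s_i(x_i-x_i')$ on $C\cup\partial C$. By (4),

$$d_i\sum_lw_{il}(d_i-d_l)\le0\quad\text{for } i\in C.$$

Suppose a connected component $Q$ of $\{d>0\}$ were contained in $C$. Dividing by $d_i$ and summing over $Q$ would give $\sum_{i\in Q,\,l\notin Q}w_{il}(d_i-d_l)\le0$. But this is a nonempty sum of positive terms. Thus every component of $\{d>0\}$ meets $\partial C$, and the same holds for $\{d<0\}$. If both sets are nonempty, both are therefore connected.

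Any four nodes of a tree can be divided into two pairs whose connecting paths meet. Suppose $\mathcal I(C)$ had all $16$ possible intersections with these four nodes. Then we could choose $x,x'$ with complementary supports on them, so that $d>0$ on one pair and $d<0$ on the other. This contradicts connectedness. Hence $\mathcal I(C)$ shatters no four nodes, and Sauer's lemma [23] gives $|\mathcal I(C)|\le(n+1)^3$.

(ii) *There is a shallow hierarchy of pieces.* Start from $\{1,\dots,n\}$, whose only neighbor is $0$. Split a disconnected piece into two unions of components, each of which is connected or has at most two thirds of the nodes.

For a connected piece $C$, let $z$ be a centroid, that is, a node whose removal leaves components of size at most $|C|/2$. If $|\partial C|=1$, put $c=z$. Otherwise let $c$ be the node nearest to $z$ on the path joining the two neighbors. Remove $c$. At most two of the resulting components are adjacent to $\partial C$, and each of these is a piece of size at most $|C|/2$. The other components together form a piece with the single neighbor $c$.

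Along every branch the size drops by a factor $2/3$ within a bounded number of steps. So the depth is $O(\log n)$.

(iii) *The families can be computed level by level.* A local solution on $C$ restricts to local solutions on its at most three subpieces. By (i), their families provide $n^{O(1)}$ candidates $I$ for membership in $\mathcal I(C)$.

For a candidate, solve the linear system $x_{C\setminus I}=0$, $\mu_I=0$ in terms of $p$ and the values on $\partial C$. Membership means that $x_I>0$ and $\mu_{C\setminus I}\ge0$ for some choice of these values. This is a system of linear inequalities in at most two unknowns. Its coefficients are known, and its constant terms are affine in $p$. Fourier–Motzkin elimination reduces its solvability to the signs of $O(n^4)$ affine functions of $p$.

One batch thus suffices for each level, starting from the bottom. A last batch selects the member of $\mathcal I(\{1,\dots,n\})$ which belongs to $x_0=0$. □

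**Theorem 3.3.** *Let $G$ be symmetric and positive definite, and let a tree matrix $T$ with $\operatorname{rank}(G-T)\le k$ be given. Then $\mathrm{QP}(G,b)$ can be solved for every $b$ with $(k+1)^{O(k)}n^{O(1)}$ operations.*

*Proof.* We may assume $1\le k\le n$. Let $Z=T^{-1}\operatorname{range}(G-T)$. As in Lemma 2.3, $Z$ has the same orthogonal complement for $T$ and for $G$, and the two forms agree on that complement. Put $\varepsilon=1/(1+\operatorname{tr}G^{-1}T)$, so that $\varepsilon T\preceq G$, and let $P=(1-\varepsilon)T_{/Z}+\varepsilon T$. Then $P\succ0$, and $T-P$ and $G-P$ are positive semidefinite of rank at most $k$. Factoring them gives $n\times k$ matrices $U,V$ with

$$G=T-VV^\top+UU^\top,\qquad V^\top T^{-1}V\prec\mathrm{Id}.$$

For $p=(y,z)\in\mathbb R^{2k}$ let $x(p)$ solve $\mathrm{QP}(T,b+Vy-Uz)$, and define

$$F(p)=\big(y-V^\top x(p),\ z-U^\top x(p)\big).$$

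If $F(p)=0$, then $x(p)$ solves $\mathrm{QP}(G,b)$. By (4), increments satisfy $\delta x^\top(T\delta x-V\delta y+U\delta z)\le0$. Hence

$$\begin{aligned}\delta F^\top\delta p&\ge|\delta z|^2+|\delta y|^2-2\delta x^\top V\delta y+\|\delta x\|_T^2\\&\ge|\delta z|^2+\delta y^\top(\mathrm{Id}-V^\top T^{-1}V)\delta y.\end{aligned} \tag{9}$$

So the continuous map $F$ is strongly monotone. Consequently every affine subspace $H$ contains exactly one point $p_H$ at which $F$ is orthogonal to $H$.

We compute $p_H$ by recursion on $\dim H$, the case of a point being trivial. First we show how to answer a query $\ell$ at $p_H$. We may assume that $\ell$ is not constant on $H$. Compute $p'=p_{H'}$ for $H'=H\cap\{\ell=0\}$, and evaluate $F(p')$ by Lemma 3.2. The component of $F(p')$ parallel to $H$ is $\theta$ times the gradient of $\ell$ in $H$, for some $\theta\in\mathbb R$. If $\theta=0$, then $p_H=p'$. Otherwise (9) gives

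$$0<(F(p_H)-F(p'))^\top(p_H-p')=-\theta\,\ell(p_H).$$

In both cases the sign of $\ell(p_H)$ is that of $-\theta$.

By Lemmas 3.1 and 3.2, we find the support $I$ of $x(p_H)$ with $(k+1)^{O(1)}\log^2n$ such queries. In the definition of $F$, replace $x(p)$ by the affine function with $x_I=T_{II}^{-1}(b+Vy-Uz)_I$ and zero elsewhere. The resulting affine map agrees with $F$ at $p_H$ and also satisfies (9). Hence $p_H$ is obtained from a nonsingular linear system.

The recursion has depth $2k$, so the total cost is $((k+1)\log(2n))^{O(k)}n^{O(1)}$. The claim follows from $(\log t)^l\le l!\,t$ for $t\ge1$. □

## 4. The algorithm and its finite termination

Fix $T,N,K,\gamma$ as in (6). A *prediction* consists of a partition of $\{1,\dots,n\}$ into an active set $A$ and an inactive set $I$, together with numbers $\omega_i$. Each $\omega_i$ must be one of the $n$ edge weights of $\mathcal T$, and we require the following.

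- (P1) For $i\in A$ there is a vector $g^i$ with $g^i_i=1$, $g^i=0$ on $A\setminus\{i\}$, and $\|g^i\|_T^2\le n\omega_i$.
- (P2) For $i\in I$ and all $v$ with $v_A=0$ we have $\omega_iv_i^2\le n\|v\|_T^2$.

The *defect* of the prediction is

$$\sigma=\max\Big\{\max_{i\in A}\sqrt{\omega_i}\,x_i^*,\ \max_{i\in I}\mu_i^*/\sqrt{\omega_i}\Big\}. \tag{10}$$

It is used only in the analysis. Since $x_i^*\mu_i^*=0$, it can take at most $n^2$ positive values.

**Lemma 4.1.** *For any $d_1,\dots,d_n>0$ one can compute, with $n^{O(1)}$ operations, a prediction with $\omega_i\le d_i$ on $A$ and $\omega_i\ge d_i$ on $I$.*

*Proof.* Add to $\mathcal T$ a new edge $\{i,0\}$ of weight $d_i$ for every $i$. Take a maximum spanning tree $\mathcal T'$ of the resulting multigraph. Let $A$ consist of the nodes whose new edge lies in $\mathcal T'$.

For $i\in A$, removing that edge cuts off a set $C\ni i$ which contains neither $0$ nor another node of $A$. Let $\omega_i$ be the largest weight of an edge of $\mathcal T$ leaving $C$. Then $\omega_i\le d_i$. The vector with $g^i_l=s_is_l$ on $C$ and zero elsewhere satisfies (P1).

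For $i\in I$, all weights on the path from $i$ to $0$ in $\mathcal T'$ are at least $d_i$. Up to its first node in $A\cup\{0\}$, this path consists of edges of $\mathcal T$. Let $\omega_i$ be their smallest weight. Then (P2) follows from (5). □

With a prediction we associate the subspace

$$Z_A=N^{-1}\operatorname{range}K+\big\{z:\ z_A=0,\ (Nz)_I=y_I\text{ for some }y\in\mathbb Rf+\operatorname{range}K\big\}. \tag{11}$$

Its dimension is at most $2r+1$.

**Lemma 4.2.** *We have $\min_{z\in Z_A}\|x^*-z\|_N\le\gamma\sigma$.*

*Proof.* Choose $z\in Z_A$ with $z_A=0$ and $(Nz)_I=(f-Kx^*)_I$. By (2), the vector $e=x^*-z$ satisfies $e_A=x_A^*$ and $(Ne)_I=\mu_I^*$.

Put $g=\sum_{i\in A}x_i^*g^i$ and $\beta=\gamma^{1/2}n^{3/2}\sigma$. By (P1), $\|g\|_N\le\beta$. The vector $v=e-g$ vanishes on $A$, so (P2) gives $v^\top Ne=\sum_{i\in I}\mu_i^*v_i\le\beta\|v\|_N$. Therefore

$$\|e\|_N^2=g^\top Ne+v^\top Ne\le2\beta\|e\|_N+\beta^2.$$

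It follows that $\|e\|_N\le3\beta\le\gamma\sigma$, because $\gamma\ge16^n\ge9n^3$. □

Better predictions come from the barrier function $\Phi_\tau(x)=q(x)/\tau-\sum_i\log x_i$. Its minimizer $x(\tau)$ satisfies $(Sx(\tau)-f)_i=\tau/x_i(\tau)$. Convexity of $q$ and monotonicity of its gradient give

$$q(x(\tau))\le q(x^*)+n\tau,\qquad\sum_i\Big(\frac{x_i^*}{x_i(\tau)}+\frac{\mu_i^*x_i(\tau)}\tau\Big)\le n. \tag{12}$$

We call $x>0$ *$\tau$-centered* if $\Phi_\tau(x)\le\min\Phi_\tau+1$ and $|x_i-x_i(\tau)|\le x_i/3$ for all $i$. The function $\Phi_\tau$ is self-concordant. Hence the damped Newton method, started at $x^0>0$ and stopped when the Newton decrement is at most $1/4$, reaches a $\tau$-centered point in $O(1+\Phi_\tau(x^0)-\min\Phi_\tau)$ steps [17, Section 4.1].

The residual $\rho$ in (8) may be smaller than all previous scales by an arbitrary factor. The next lemma restarts the barrier method directly at that scale.

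**Lemma 4.3.** *In the situation of Lemma 2.3 let $\rho>0$. A $\tau$-centered point with $\tau\le\gamma^{-10}\rho^2$ can be computed by $n$ applications of Theorem 3.3 with $k=2\dim Z+2$, and $n^{O(1)}\log\gamma$ further operations.*

*Proof.* We have $\tilde\mu^\top\tilde x=0$ and $\|\nabla q(\tilde x)-\tilde\mu\|_{S^{-1}}=\rho$. Expanding $q$ at $\tilde x$ and using Young's inequality gives

$$\tilde\mu^\top x+\tfrac14\|x-\tilde x\|_S^2-\rho^2\le q(x)-q(\tilde x)\le\tilde\mu^\top x+\tfrac34\|x-\tilde x\|_S^2+\rho^2. \tag{13}$$

Define a positive definite matrix $G$ by

$$y^\top Gy=\min_{t\in\mathbb R}\big(\|y-t\tilde x\|_{\tilde S}^2+\rho^2t^2\big)+(\tilde\mu^\top y)^2/\rho^2. \tag{14}$$

Then $G-\tilde S$ has rank at most two. Let $y^i$ solve $\mathrm{QP}(G,e_i)$, where $e_i$ is the $i$th unit vector. The optimality conditions give $\|y^i\|_G^2=y_i^i>0$, and $y_i\le y^\top Gy^i$ for all $y\ge0$. After rescaling $y^i$ to $\|y^i\|_G=\rho$, we therefore have

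$$y_i\le y_i^i\,\|y\|_G/\rho\quad\text{for all } y\ge0. \tag{15}$$

Let $\bar y$ be the mean of the $y^i$, and let $t$ be the minimizer in (14) for $\bar y$. From $\|\bar y\|_G\le\rho$ we get $|t|\le1$. Put

$$x^0=\tilde x+\gamma^{-1}(\bar y-t\tilde x)\ge\gamma^{-1}\bar y>0.$$

Then $\|x^0-\tilde x\|_S\le\rho$ and $\tilde\mu^\top x^0\le\rho^2$. Applying (13) to $x^0$ and to $x^*$ yields $q(x^0)\le q(x^*)+4\rho^2$.

Let $\hat x=x(\rho^2)$. By (12) and (13), $\tilde\mu^\top\hat x+\frac14\|\hat x-\tilde x\|_S^2\le(n+1)\rho^2$. The choice $t=1$ in (14) gives

$$\|\hat x\|_G^2\le\big(4\gamma(n+1)+1+(n+1)^2\big)\rho^2\le\gamma^2\rho^2.$$

By (15), $\hat x_i\le\gamma y_i^i\le n\gamma^2x_i^0$. Consequently

$$\Phi_{\rho^2}(x^0)-\min\Phi_{\rho^2}\le4+n\log(n\gamma^2),$$

and $O(n\log\gamma)$ Newton steps give a $\rho^2$-centered point.

If $x$ is $\tau$-centered, then (12) gives $(q(x)-q(x^*))/\tau\le n+1+n\log\frac32$. Since $\Phi_{\tau/2}=\Phi_\tau+q/\tau$, a further $O(n)$ Newton steps give a $\tau/2$-centered point. It remains to halve $\tau$ a total of $O(\log\gamma)$ times. □

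**Algorithm 1.**

(0) *Compute the splitting* (6). *Compute a prediction by Lemma 4.1 with $d_i=1$.*

(1) *Form $Z=Z_A$ by* (11) *and $\tilde S$ by* (7). *Solve $\mathrm{QP}(\tilde S,f)$ by Theorem 3.3.*

(2) *If $\rho=0$, return $\tilde x$.*

(3) *Compute $\tau$ and a $\tau$-centered point $x$ by Lemma 4.3.*

(4) *Compute a new prediction by Lemma 4.1 with $d_i=\tau/x_i^2$, and return to step 1.*

**Theorem 4.4.** *Assume* (H). *Given $S,f,M,r$, Algorithm 1 returns the solution of* (1) *after at most $n^2+1$ iterations. It uses $(r+1)^{O(r)}(n+\log\kappa)^{O(1)}$ operations.*

*Proof.* If $\rho=0$, then $(\tilde x,\tilde\mu)$ satisfies (2). Otherwise let $\sigma$ and $\sigma'$ be the defects of the current and the next prediction. Lemmas 2.3 and 4.2 give

$$0<\rho\le2\gamma^4\sigma.$$

By (12), the point $x$ from step 3 satisfies $x_i^*\le2nx_i$ and $\mu_i^*\le2n\tau/x_i$. Hence $\sqrt{d_i}\,x_i^*$ and $\mu_i^*/\sqrt{d_i}$ are at most $2n\sqrt\tau$ for every $i$. Lemma 4.1 now yields

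$$\sigma'\le2n\sqrt\tau\le2n\gamma^{-5}\rho\le4n\gamma^{-1}\sigma<\sigma.$$

The defect has at most $n^2$ positive values. So at most $n^2$ iterations pass step 2.

Each iteration applies Theorem 3.3 at most $n+1$ times with $k=4r+4$. It needs $n^{O(1)}\log\gamma$ further operations. The bound follows from (6). □

The logarithmic dependence on $\kappa$ has a useful consequence. For $r=0$ a very crude preconditioner suffices, and the construction of Chow and Liu [4] supplies one.

**Theorem 4.5.** *There is an algorithm with input $S,f$ alone which solves* (1) *with $(n+\log\kappa)^{O(1)}$ operations whenever some $M$ satisfies* (H) *with $r=0$.*

*Proof.* Put $\Sigma=S^{-1}$ and $c_{ij}=1-\Sigma_{ij}^2/(\Sigma_{ii}\Sigma_{jj})\in(0,1]$. Compute a spanning tree on $\{1,\dots,n\}$ which minimizes the product of the $c_{ij}$. Root it at $1$, with parent map $\pi$, and define

$$x^\top\hat Mx=\frac{x_1^2}{\Sigma_{11}}+\sum_{i\ne1}\frac1{\Sigma_{ii}c_{i\pi(i)}}\Big(x_i-\frac{\Sigma_{i\pi(i)}}{\Sigma_{\pi(i)\pi(i)}}x_{\pi(i)}\Big)^2.$$

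The matrix $\hat M$ is positive definite and its graph is a forest. Sign changes therefore turn it into an M-matrix, so it is an H-matrix. Each of the $n$ terms contributes $1$ to $\operatorname{tr}(\hat M\Sigma)$.

By Lemma 2.1 there exists a tree matrix with $T\preceq S\preceq\kappa'T$, where $\kappa'=9n^{12}\kappa$. Root its tree at $0$. If $j$ is the parent of $i$, then $w_{ij}(s_ix_i-s_jx_j)^2\le x^\top Sx$ for all $x$. With $e_0=0$ and $c_{i0}=1$, this implies

$$1\ge w_{ij}\|s_ie_i-s_je_j\|_\Sigma^2\ge w_{ij}s_i^2\Sigma_{ii}c_{ij}.$$

We have $\det T=\prod_iw_{ij}s_i^2$. Moreover, the forest left after deleting $0$ extends to a spanning tree without increasing $\prod c_{ij}$. Hence $\det T\le\det\hat M$.

The eigenvalues of $\hat M\Sigma$ thus have sum $n$ and product at least $(\kappa')^{-n}$. So they lie within a factor $(n\kappa')^n$ of each other. Apply Theorem 4.4 to $\hat M$. □

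The multiplier $\mu^*$ solves $\mathrm{QP}(S^{-1},-S^{-1}f)$. Both theorems therefore also apply when $S^{-1}$ satisfies the hypothesis in place of $S$.

## 5. A preconditioned semismooth Newton method

Let $M$ be a known symmetric nonsingular M-matrix with $M\preceq S\preceq\kappa M$. In this case one can keep the Newton step of [12] and change only the choice of the active set. Combining projected gradient steps with solves on a face is classical; see [16].

**Algorithm 2.**

(0) *Choose $x^0\in\mathbb R^n$ and $m\ge1$ with $5\kappa(1-1/\kappa)^m\le1$. Set $k=0$.*

(1) *Put $y^0=x^k$. For $j=1,\dots,m$ let $y^j$ solve $\mathrm{QP}\big(\kappa M,\ f+(\kappa M-S)y^{j-1}\big)$.*

(2) *Let $A=\{i:y_i^m=0\}$, with complement $I$. Solve $x_A^{k+1}=0$, $(Sx^{k+1}-f)_I=0$.*

(3) *Stop if $x^{k+1}$ satisfies* (2). *Otherwise increase $k$ and return to step 1.*

Each problem in step 1 has an M-matrix, and so needs at most $n$ linear systems [3]. One may take $m=\lceil\kappa\log(5\kappa)\rceil$. For $\kappa\le6/5$ one may take $m=1$, and Algorithm 2 is then a semismooth Newton method for the fixed point equation $y^1(x)=x$.

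**Theorem 5.1.** *For all $f$ and $x^0$, Algorithm 2 satisfies $\|x^{k+1}-x^*\|_S\le\frac12\|x^k-x^*\|_S$. It stops at $x^*$ after $O(n^2\log(n\kappa))$ iterations.*

*Proof.* The error $e=x^*-x^{k+1}$ satisfies $e_A=x_A^*$ and $(Se)_I=\mu_I^*$. Splitting it $S$-orthogonally with respect to $\{v:v_A=0\}$ gives $\|e\|_S^2=a_S^2+b_S^2$, where

$$a_S=\min\{\|v\|_S:v_A=x_A^*\},\qquad b_S=\max\{(\mu^*)^\top v:v_A=0,\ \|v\|_S\le1\}.$$

Put $\theta=1-1/\kappa$ and $\delta=\|x^k-x^*\|_M$. Step 1 is the projected gradient method in the $M$-norm, so $\|y^j-x^*\|_M\le\theta^j\delta$. The choice $v=x^*-y^m$ gives $a_S\le\sqrt\kappa\,\theta^m\delta$. The multiplier $\nu$ of $y^m$ vanishes on $I$, and

$$\nu-\mu^*=\kappa M(y^m-x^*)-(\kappa M-S)(y^{m-1}-x^*).$$

Hence $b_S\le\|\nu-\mu^*\|_{M^{-1}}\le2\kappa\theta^m\delta$. Thus $\|e\|_S\le\sqrt5\,\kappa\theta^m\delta\le\delta/2$, which proves the first claim.

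Take $T$ from Lemma 2.1, scaled so that all $s_i=1$. Replacing $S$ by $T$ changes $a_S$ and $b_S$ by at most a factor $(n\kappa)^{O(1)}$. Merge $A\cup\{0\}$ into one node of $\mathcal T$ and take a maximum spanning tree. This gives a forest $\mathcal F\subseteq\mathcal T$ in which each component contains exactly one node of $A\cup\{0\}$, its root.

An edge of weight $w$ outside $\mathcal F$ joins two components, with roots $i$ and $j$, and is lightest on the path from $i$ to $j$. So $a_T$ lies within a factor $\sqrt n$ of the largest of the numbers $\sqrt w\,|x_i^*-x_j^*|$. The lower bound is (5). The upper bound follows by taking $v$ constant on each component.

For $i\in I$ let $\omega_i$ be the smallest weight on the path from $i$ to its root. By (5), $b_T\le n^{3/2}\max_{i\in I}\mu_i^*/\sqrt{\omega_i}$. Conversely, this lightest edge cuts off a part of $\mathcal F$ containing $i$. The indicator vector of that part vanishes on $A$ and has squared $T$-norm at most $n\omega_i$. Since $\mu^*\ge0$, we get $b_T\ge\mu_i^*/\sqrt{n\omega_i}$.

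Thus, whatever $A$ is, a nonzero error lies within a factor $(n\kappa)^{O(1)}$ of one of at most $2n^2$ fixed numbers. An error which is halved at every step stays near each of them for only $O(\log(n\kappa))$ steps. □

## 6. Applications

We verify (H) for the three problem classes of [12]. We use linear elements on a shape-regular simplicial mesh of a connected domain in $\mathbb R^d$, $d=2,3$, with a Dirichlet boundary of positive measure. Neither quasi-uniformity nor acute angles are assumed. The obstacle is removed by a shift, and so enters only through $f$.

Given numbers $a_e>0$ for the elements $e$, of diameter $h_e$, define

$$u^\top L^0u=\sum_ea_eh_e^{d-2}\sum_{i,j\in e}|u_i-u_j|^2,$$

where $i,j$ run over the vertices of $e$. Then $L^0$ is a nonsingular M-matrix, and so is its Schur complement $S^0$ on $B$ [6].

**6.1. The scalar-valued problem.** Suppose the diffusion matrix has eigenvalues in $[a_e,\beta a_e]$ on $e$. Comparison on each element, as in [2], gives $cL^0\preceq L\preceq C\beta L^0$, where $c$ and $C$ depend only on the shape regularity. Schur complements preserve these inequalities. So (H) holds with $M=S^0$, $r=0$ and $\kappa=C\beta/c$. This is true for boundary and for distributed obstacles, and for arbitrary values $a_e$.

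**6.2. The Signorini and symmetric crack problems.** Let the contact boundary be flat, so that the constraint concerns one displacement component. Let the body consist of $J$ connected Lipschitz subdomains $\Omega_j$, resolved by the mesh. On $\Omega_j$ the elasticity tensor may be anisotropic and variable, with eigenvalues in $[E_j,\beta E_j]$. Put $a_e=E_j$ for $e\subseteq\overline\Omega_j$. Then $S\preceq C\beta S^0$.

Korn's inequality gives $u^\top Lu\ge c\,u^\top L^0u$ whenever the skew part of $\nabla u$ has mean zero on every $\Omega_j$. Here $c$ depends only on the subdomains and on the shape regularity. Apply this to the $L$-minimal extension $u$ of $x$. It follows that $x^\top Sx\ge c\,x^\top S^0x$ on a subspace of codimension at most $Jd(d-1)/2$. Hence (H) holds with

$$M=S^0,\qquad r=\min\{Jd(d-1)/2,\ n-1\},\qquad\kappa=C\beta/c.$$

In the symmetric crack problem the normal displacement also vanishes on the uncracked part of the symmetry plane. This deletes the same rows and columns from $L$ and $L^0$, and the argument is unchanged.

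For fixed subdomains, shape regularity and $\beta$, Theorem 4.4 therefore solves these discrete problems exactly with a number of operations which is polynomial in the number of nodes. The bound is uniform in the load, the obstacle and the moduli $E_j$.
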